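\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\tx}{\widetilde{x}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Byzantine Multi-Agent Optimization:\\
Optimal Weights in Every Dimension and on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with convex cost functions on $\R^d$, connected by a synchronous directed network. Up to $f$ of them are Byzantine. In the formulation of Su and Vaidya, the set $\calN$ of non-faulty agents must agree on a minimizer of a convex combination of their own costs in which at least $\gamma$ weights are at least $\beta$. For $d=1$ and a complete network, Su and Vaidya showed that the largest possible $\gamma$ is $|\calN|-f$, and attained it with $\beta=\max\{\frac1n,\frac{1}{2(|\calN|-f)}\}$.

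We determine the largest $\gamma$ for every dimension, every network and every set of faulty agents. A single algorithm attains every feasible $\gamma$ with $\beta=\frac{1}{\gamma+d}$. When $f\ge d$, this $\beta$ is optimal for every $\gamma$ on every network, so the solvable pairs $(\beta,\gamma)$ are determined completely. On complete networks we obtain $\gamma=|\calN|-df$ and $\beta=\frac{1}{|\calN|-df+d}$, and both are optimal for all $d$ and all $f\ge1$. We also allow a separate threshold $b_j$ for the $j$-th largest weight. For $f\ge d$, and on networks that support sufficiently many weights, the boundary of solvability is $\max_j(b_1+\dots+b_j+d\,b_j)=1$.
\end{abstract}

\section{System Model and Problem Formulation}\label{sec:model}

The agents $\calV=\{1,\dots,n\}$ communicate in synchronous rounds over a simple directed graph $G=(\calV,\calE)$ known to all of them. Fix $d\ge 1$. A function $h:\R^d\to\R$ is \emph{admissible} if it is convex and continuously differentiable, and its set of minimizers is non-empty and compact. Agent $i$ starts with an admissible cost function $h_i$.

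A \emph{fault set} is a set of at most $f$ agents. We assume $f\ge1$ and $n>3f$. In each execution the agents of some fault set $\calF$ behave arbitrarily. We write $\phi=|\calF|$ and $\calN=\calV-\calF$. Algorithms are deterministic, and each non-faulty agent outputs after finitely many rounds. As in Algorithms 1 and 2 of \cite{SV1}, a message may describe an entire function, and local computation is unrestricted.

The average of the non-faulty costs cannot be minimized exactly \cite[Theorem 1]{SV1}. We study the two relaxations introduced in \cite{SV1}, and keep their numbers.

\begin{description}
\item[Problem 2.] All non-faulty agents output the same $\tx\in\R^d$, and
\begin{equation}\label{eq:valid}
\tx\in\argmin_{x\in\R^d}\sum_{i\in\calN}\alpha_ih_i(x)
\quad\text{for some }\alpha_i\ge0\text{ with }\sum_{i\in\calN}\alpha_i=1.
\end{equation}
\item[Problem 3 with parameters $\beta,\gamma$.] In addition, the weights in (\ref{eq:valid}) can be chosen so that $\alpha_i\ge\beta$ for at least $\gamma$ agents.\footnote{The problem statement in \cite{SV1} has $\alpha_i>\beta$. We use the weak inequality, as do the proofs in \cite{SV1} and the later formulation in \cite{SV4}.}
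\end{description}
Here $\beta>0$ and $\gamma$ is a positive integer. Both may depend on $\calF$, as in $\gamma=|\calN|-f$, although the agents do not know $\calF$. A problem is \emph{solvable} on $G$ if some algorithm meets its requirements for all admissible inputs, all fault sets and all faulty behaviors.

\paragraph{Consensus.}
Let $G-X$ denote $G$ with the agents of $X$ deleted. A set $A$ \emph{propagates} to $B$ in $G-F$ if each $b\in B$ is the endpoint of $f+1$ paths in $G-F$ that start in $A$ and pairwise share only $b$.

\begin{condition}\label{cond}
For every partition $A,B,F$ of $\calV$ with $A,B$ non-empty and $|F|\le f$, one of $A,B$ propagates to the other in $G-F$.
\end{condition}

In binary Byzantine consensus, the non-faulty agents must agree on a bit that is the input of one of them. Tseng and Vaidya \cite[Theorem 1]{TV} proved that this is possible on $G$ if and only if Condition \ref{cond} holds. The number of rounds of their algorithm depends only on $G$ and $f$. Complete networks with $n>3f$ admit consensus \cite{PSL}, and so satisfy the condition.

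\paragraph{The network parameter.}
The next definition describes $d+1$ executions that must all have the same output. One should read $a\sim_i b$ as ``agent $i$ sees the same thing in executions $a$ and $b$''.

\begin{definition}\label{def:split}
A \emph{splitting} consists of fault sets $F_0,\dots,F_d$, not necessarily distinct, and an equivalence relation $\sim_i$ on $A_i=\{a: i\notin F_a\}$ for each agent $i$, such that:
\begin{itemize}
\item[(S1)] if $(i,j)\in\calE$, $a,b\in A_i$ and $a\sim_j b$, then $a\sim_i b$;
\item[(S2)] for all $a,b\in\{0,\dots,d\}$ there is an agent $i$ with $a\sim_i b$.
\end{itemize}
Its \emph{core} is the set of agents $i$ for which $\{0,\dots,d\}$ is a single class of $\sim_i$. Let $\kappa_d(F)$ be the smallest size of the core of a splitting with $F_0=F$, and let $\kappa_d(G)$ be the minimum of $\kappa_d(F)$ over all fault sets $F$.
\end{definition}

On a complete network, $\kappa_d(\calF)=\max\{0,|\calN|-df\}$ (Proposition \ref{prop:kappa}). Our results are as follows.
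\begin{itemize}
\item (Theorem \ref{thm:count}) Problem 3 is solvable only if Condition \ref{cond} holds and $\gamma\le\kappa_d(\calF)$.
\item (Theorem \ref{thm:alg}) If Condition \ref{cond} holds and $\kappa_d(G)\ge1$, then one algorithm solves Problem 3 with $\beta=\frac1{\gamma+d}$ for all $\gamma\le\kappa_d(\calF)$ simultaneously.
\item (Theorems \ref{thm:weight} and \ref{thm:top}) If $f\ge d$, no larger $\beta$ is possible, whatever $\gamma$ and $G$ are. For $\gamma=|\calN|-df$, no larger $\beta$ is possible for any $f\ge1$.
\item (Theorem \ref{thm:profile}) With a separate threshold $b_j$ for the $j$-th largest weight, the role of $(\gamma+d)\beta$ is taken by $\max_j(b_1+\dots+b_j+d\,b_j)$, provided that $\kappa_d(G)$ is large.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:imposs} states the impossibility results. Section \ref{sec:alg} presents the algorithm and the resulting characterization. Section \ref{sec:ext} treats unequal thresholds and non-differentiable costs, and Section \ref{sec:summary} records what remains open.

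\section{Related Work}\label{sec:related}

The closest work is that of Su and Vaidya. For $d=1$ and complete networks, they proved that $\gamma\le|\calN|-f$, and attained this bound with $\beta=\frac1{2(|\calN|-f)}$ and with $\beta=\frac1n$ \cite{SV1}. They later gave simpler iterative algorithms \cite{SV3,SVJ}. In \cite{SV4} they gave sufficient conditions for scalar costs on directed networks. For instance, Theorem 2 there takes $\gamma$ to be the least size of a source component of a reduced graph, with $\beta$ exponentially small in the number of reduced graphs. Those algorithms need far less memory and communication than ours. Our question is which guarantees are possible for any algorithm.

For vector arguments, Kuwaranancharoen, Xin and Sundaram \cite{KXS} prove convergence to a bounded region containing the true optimum. Exact optimization is possible when the costs are redundant \cite{GV,ZLVL}. These results do not give weight guarantees for arbitrary admissible costs.

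For the costs $\|x-p_i\|^2$, Problem 2 is Byzantine vector consensus \cite{MH,VG}. Its exact synchronous version is solvable on complete networks if and only if $n>\max\{3,d+1\}f$ \cite{VG}. For iterative algorithms on incomplete networks, \cite{V} gives a necessary condition and a different sufficient one. In voting theory, Greenberg's theorem \cite{Gr} gives, for convex preferences and $n>(d+1)f$, a point that no $n-f$ agents can all improve upon. This is essentially the existence statement behind Problem 2 on complete networks. Proposition \ref{prop:helly} is a statement of the same kind that also controls the weights.

We use several known techniques. The proof of Theorem \ref{thm:count} follows the covering method of Fischer, Lynch and Merritt \cite{FLM}, with inputs placed on a simplex as in \cite{VG}. Relaying values along all routes goes back to \cite{PSL}. Source components and the enumeration of candidate fault sets are used in \cite{TV}. Proposition \ref{prop:sparse} is an argument about faces of a polytope, of the kind used for Carath\'eodory's theorem and the Shapley--Folkman lemma.

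\section{Impossibility Results}\label{sec:imposs}

We first relate $\kappa_d$ to the structure of $G$. A non-empty set $L\subseteq\calV-X$ is \emph{closed} in $G-X$ if no edge of $G-X$ enters $L$ from outside $L$.

\begin{proposition}\label{prop:source}
Assume Condition \ref{cond}. For $|X|\le2f$, the graph $G-X$ has a closed set $S(X)$ that is contained in all its closed sets. Every agent of $S(X)$ has a path in $G-X$ to every agent outside $X$. Moreover, $S(F\cup F')\subseteq S(F)$ for all fault sets $F,F'$.
\end{proposition}

\begin{proposition}\label{prop:kappa}
Assume Condition \ref{cond}. Then $\kappa_1(F)=\min_{|F'|\le f}|S(F\cup F')|$. If all links are bidirectional, then $\kappa_d(F)=\max\{0,n-|F|-df\}$ for every $d$.
\end{proposition}

Both are proved in Appendix \ref{app:source}. The first theorem, proved in Appendix \ref{app:count}, bounds the number of weights.

\begin{theorem}\label{thm:count}
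Suppose that an algorithm solves Problem 2 on $G$. Then Condition \ref{cond} holds. For every fault set $F$ there is an execution with $\calF=F$ in which every $\alpha$ satisfying (\ref{eq:valid}) has at most $\kappa_d(F)$ non-zero entries. In particular, $\kappa_d(G)\ge1$.
\end{theorem}

We turn to the size of the weights. With $r\le d$ faults, the adversary can dictate how the total weight is divided among $r+1$ groups of agents.

\begin{proposition}\label{prop:force}
Let $1\le r\le d$ and $r\le\phi\le f$. Let $\lambda_0,\dots,\lambda_r$ be positive with sum $1$. Every algorithm for Problem 2, on any network, has an execution with exactly $\phi$ faulty agents and a partition $\calN=\calN_0\cup\dots\cup\calN_r$ such that every $\alpha$ satisfying (\ref{eq:valid}) has $\sum_{i\in\calN_a}\alpha_i=\lambda_a$ for all $a$.
\end{proposition}

The proof is in Appendix \ref{app:force}. In the next two theorems, fix $1\le\phi\le f$ and numbers $\beta,\gamma$. Suppose that some algorithm, on some network, solves Problem 2 and meets the requirement of Problem 3 with $\beta,\gamma$ whenever exactly $\phi$ agents are faulty.

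\begin{theorem}\label{thm:weight}
$\beta\le\dfrac1{\gamma+\min\{d,\phi\}}$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:force} with $r=\min\{d,\phi\}$ and $\lambda=\frac1{\gamma+r}(\gamma,1,\dots,1)$. If $\beta>\frac1{\gamma+r}$, then $\calN_1,\dots,\calN_r$ contain no agent of weight at least $\beta$, and $\calN_0$ contains fewer than $\gamma$ such agents.
\end{proof}

Near the largest $\gamma$ of a complete network, one fault already gives the full bound.

\begin{theorem}\label{thm:top}
If $n-df-2\phi<\gamma\le n-df-\phi$, then $\beta\le\dfrac1{\gamma+d}$.
\end{theorem}

The proof is in Appendix \ref{app:top}.

\section{Proposed Algorithm}\label{sec:alg}

Throughout this section, except in Corollary \ref{cor:main}, assume Condition \ref{cond} and $\kappa_d(G)\ge1$. Both are necessary by Theorem \ref{thm:count}.

On a directed network, an agent may be unable to broadcast its cost function reliably. The agents therefore agree on a list of candidate fault sets, each with its own version of the cost functions. They then choose a point that is a correct output for every candidate.

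\subsection{Algorithm 1}

Put $L=nd+1$. A \emph{record} for agent $j$ assigns an admissible function to each walk of length at most $L$ that ends at $j$, including the walk $(j)$ of length $0$. We write $pj$ for the walk $p$ extended by one edge to $j$. A \emph{table} for a fault set $F$ is a family $(T_i)_{i\in S(F)}$, where $T_i$ is a record for $i$, such that
\begin{equation}\label{eq:relay}
T_j(pj)=T_i(p)
\end{equation}
whenever $i,j\in S(F)$, $(i,j)\in\calE$, and $p$ is a walk of length less than $L$ ending at $i$.

A continuous function is determined by its values at rational points. A finite family of records can thus be encoded by a sequence of bits, just as a single function can. By \emph{consensus} on such a family we mean parallel runs of the algorithm of \cite{TV}, one for each bit. All non-faulty agents obtain the same result. If they all make the same proposal, the result is that proposal.

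\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1} for agent $j$
\smallskip
\hrule
\begin{description}
\item[Step 1:] Set $R_j((j))=h_j$. In round $t=1,\dots,L$, send to all outgoing neighbors the values $R_j(p)$ for the walks $p$ of length $t-1$ ending at $j$. For each incoming neighbor $i$ and each walk $p$ of length $t-1$ ending at $i$, store the value received from $i$ as $R_j(pj)$. Replace a missing or inadmissible value by $\|x\|^2$.

\item[Step 2:] Send the record $R_j$ along every simple path that starts at $j$, and forward the records of other agents along their paths. In this way, obtain one purported copy of $R_i$ for each simple path from $i$ to $j$. The trivial path supplies $R_j$ itself.

\item[Step 3:] For each fault set $F$, take part in a consensus, and call its result $T^F$. If $j\notin F$, propose the family of copies of $R_i$, $i\in S(F)$, each taken from a fixed path from $i$ to $j$ in $G-F$. If $j\in F$, propose a default value.

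\item[Step 4:] For each fault set $F$, take part in a binary consensus. Use input $1$ exactly when all of the following hold:
\begin{itemize}
\item $j\notin F$, and $T^F$ is a table for $F$;
\item for each $i\in S(F)$, every copy of $R_i$ obtained along a path in $G-F$ equals $T^F_i$.
\end{itemize}
Let $\calA$ be the family of fault sets whose result is $1$.

\item[Step 5:] Compute
\[
\calB=\{F\in\calA:\ T_i^F=T_i^{F'}\text{ for all }F'\in\calA\text{ and all }i\in S(F\cup F')\}.
\]

\item[Step 6:] For $F\in\calB$ and $i\in S(F)$, put $h_i^F=T_i^F((i))$. Let $Z_F$ be the set of points that minimize $\sum_{i\in S(F)}w_ih_i^F$ for some $w\in[0,1]^{S(F)}$ with at least $\kappa_d(F)$ entries equal to $1$. Output the lexicographically smallest point $\tx$ of $\bigcap_{F\in\calB}Z_F$, or $\bot$ if there is none.
\end{description}
\hrule
\medskip

The paths in Step 3 exist, and the comparisons in Step 5 are defined, by Proposition \ref{prop:source}. Steps 5 and 6 use only results of consensus, so all non-faulty agents have the same output.

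\subsection{Correctness of Algorithm 1}

The analysis rests on two geometric facts. The first produces a point with many equal largest weights. The second removes all but $d$ of the remaining weights.

\begin{proposition}\label{prop:helly}
Let $(h_u)_{u\in U}$ be a finite family of admissible functions on $\R^d$. Let $N_1,\dots,N_m\subseteq U$ and positive integers $k_1,\dots,k_m$ satisfy
\[
|N_a\cap N_{a_1}\cap\dots\cap N_{a_d}|\ge k_a\qquad\text{for all }a,a_1,\dots,a_d\in\{1,\dots,m\}.
\]
Let $Z_a$ be the set of points that minimize $\sum_{u\in N_a}w_uh_u$ for some $w\in[0,1]^{N_a}$ with at least $k_a$ entries equal to $1$. Then $Z_1\cap\dots\cap Z_m$ is non-empty and compact.
\end{proposition}

\begin{proposition}\label{prop:sparse}
Let $(g_u)_{u\in U}$ be finitely many vectors in $\R^d$, and let $\gamma\ge1$. Suppose that $\sum_uw_ug_u=0$ for some $w\in[0,1]^U$ with at least $\gamma$ entries equal to $1$. Then there is such a $w$ with at most $\gamma+d$ non-zero entries.
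\end{proposition}

They are proved in Appendices \ref{app:helly} and \ref{app:sparse}.

\begin{lemma}\label{lem:true}
$\calF\in\calB$, and $h_i^{\calF}=h_i$ for all $i\in S(\calF)$.
\end{lemma}

\begin{proof}
Every path in $G-\calF$ delivers the true record. Hence, for $F=\calF$, all non-faulty agents propose $(R_i)_{i\in S(\calF)}$ in Step 3, and this family is $T^{\calF}$. It satisfies (\ref{eq:relay}) by Step 1. So all non-faulty agents use input $1$ in Step 4, and $\calF\in\calA$.

Let $F\in\calA$ and $i\in S(F\cup\calF)$. Some non-faulty agent $j$ used input $1$ for $F$, and thus $j\notin F\cup\calF$. By Proposition \ref{prop:source} there is a simple path from $i$ to $j$ avoiding $F\cup\calF$. The copy it delivers is $R_i$, because the path avoids $\calF$. The same copy equals $T_i^F$, because the path avoids $F$ and $j$ used input $1$. Therefore $T_i^F=R_i=T_i^{\calF}$, which shows that $\calF\in\calB$.
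\end{proof}

\begin{lemma}\label{lem:overlap}
For any $F_0,\dots,F_d\in\calB$, at least $\kappa_d(F_0)$ agents $i$ lie in all the sets $S(F_a)$ and satisfy $h_i^{F_0}=\dots=h_i^{F_d}$.
\end{lemma}

\begin{proof}
Write $T^a=T^{F_a}$ and $A_i=\{a:i\notin F_a\}$. For $0\le t\le L$ and $a,b\in A_i$, put $a\sim_i^tb$ if $a=b$, or if $i\in S(F_a)\cap S(F_b)$ and the records $T_i^a,T_i^b$ agree on all walks of length at most $t$. These are equivalence relations, and $\sim_i^{t+1}$ refines $\sim_i^t$.

A partition of at most $d+1$ elements can be strictly refined at most $d$ times. Since $L>nd$, there is a $t<L$ such that $\sim_i^{t+1}$ equals $\sim_i^t$ for every $i$. We check that the relations $\sim_i^t$ form a splitting.

For (S1), let $(i,j)\in\calE$, and let $a,b\in A_i$ be distinct with $a\sim_j^tb$. Then $j\in S(F_a)\cap S(F_b)$. These sets are closed in $G-F_a$ and $G-F_b$ respectively, so both contain $i$. We also have $a\sim_j^{t+1}b$. For each walk $p$ of length at most $t$ ending at $i$, equation (\ref{eq:relay}) now gives
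\[
T_i^a(p)=T_j^a(pj)=T_j^b(pj)=T_i^b(p).
\]
Thus $a\sim_i^tb$.

For (S2), take any $i\in S(F_a\cup F_b)$. It lies in $S(F_a)\cap S(F_b)$ by Proposition \ref{prop:source}, and $T_i^a=T_i^b$ by Step 5.

The core of this splitting has at least $\kappa_d(F_0)$ agents. Since $d\ge1$, each of them lies in every $S(F_a)$, and its $d+1$ records agree on the walk of length $0$.
\end{proof}

\begin{lemma}\label{lem:output}
Algorithm 1 does not output $\bot$.
\end{lemma}

\begin{proof}
The family $\calB$ is non-empty by Lemma \ref{lem:true}. For $F\in\calB$, let $N_F=\{(i,h_i^F):i\in S(F)\}$ and $k_F=\kappa_d(F)\ge1$. Let $U$ be the union of the sets $N_F$, and attach the function $h$ to the element $(i,h)$. Lemma \ref{lem:overlap} gives the hypothesis of Proposition \ref{prop:helly}. Hence $\bigcap_{F\in\calB}Z_F$ is non-empty and compact, and it has a lexicographically smallest point.
\end{proof}

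\begin{theorem}\label{thm:alg}
Assume Condition \ref{cond} and $\kappa_d(G)\ge1$. In every execution of Algorithm 1, and for every $1\le\gamma\le\kappa_d(\calF)$, the output meets the requirement of Problem 3 with $\beta=\frac1{\gamma+d}$. The weights can be chosen so that the $\gamma$ largest are equal and at most $d$ others are non-zero.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:true} and \ref{lem:output}, $\tx\in Z_{\calF}$. So some $w\in[0,1]^{S(\calF)}$ with at least $\gamma$ entries equal to $1$ satisfies
\[
\sum_{i\in S(\calF)}w_i\nabla h_i(\tx)=0.
\]
By Proposition \ref{prop:sparse}, we may assume that $w$ has at most $\gamma+d$ non-zero entries. Then $W=\sum_iw_i\le\gamma+d$. Put $\alpha_i=w_i/W$ for $i\in S(\calF)\subseteq\calN$, and $\alpha_i=0$ otherwise. By convexity, $\tx$ minimizes $\sum_i\alpha_ih_i$. The $\gamma$ largest weights equal $1/W\ge\frac1{\gamma+d}$.
\end{proof}

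\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Let $f\ge d$, and let $\beta,\gamma$ be constants. Problem 3 is solvable on $G$ if and only if
\[
\text{Condition \ref{cond} holds},\qquad \gamma\le\kappa_d(G),\qquad\text{and}\qquad\beta\le\frac1{\gamma+d}.
\]
\item[(b)] Let $G$ be complete, or any bidirectional network satisfying Condition \ref{cond}. Let $d,f\ge1$ and $n>\max\{3,d+1\}f$. Problem 3 is solvable with
\[
\gamma=|\calN|-df,\qquad\beta=\frac1{|\calN|-df+d}.
\]
This $\gamma$ cannot be increased for any fault set. With this $\gamma$, the value of $\beta$ cannot be increased for any number $\phi\ge1$ of faulty agents.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems \ref{thm:count} and \ref{thm:alg}, and Theorem \ref{thm:weight} with $\phi=f$. Part (b) follows from Proposition \ref{prop:kappa} and Theorems \ref{thm:count}, \ref{thm:top} and \ref{thm:alg}.
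\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Unequal Thresholds}

Problem 3 uses one threshold for all $\gamma$ weights. More generally, let $b_1\ge\dots\ge b_\gamma>0$. \emph{Problem 4} asks for weights in (\ref{eq:valid}) whose $j$-th largest is at least $b_j$ for every $j\le\gamma$. Define
\[
\theta(b)=\max_{1\le j\le\gamma}\,(b_1+\dots+b_j+d\,b_j).
\]
If all $b_j$ equal $\beta$, then $\theta(b)=(\gamma+d)\beta$.

\begin{theorem}\label{thm:profile}
\begin{enumerate}
\item[(a)] If $\theta(b)>1$ and $f\ge d$, then Problem 4 is not solvable on any network.
\item[(b)] Let $\theta(b)=1-4\epsilon$ with $\epsilon>0$. Then Algorithm 1 solves Problem 4 on every network that satisfies Condition \ref{cond} and
\[
\kappa_d(G)\ge D:=\frac{\gamma}{\epsilon}\Bigl(1+\frac{4d}{\epsilon^2}\Bigr)^d.
\]
\end{enumerate}
\end{theorem}

For example, $b_j=c\,d^{j-1}/(d+1)^j$ has $\theta(b)=c$. For $f\ge d$, these thresholds are attainable on all large complete networks when $c<1$, and on no network when $c>1$.

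\begin{proof}
Write $\theta=\theta(b)$.

(a) Let $j$ attain the maximum, and put $B=b_1+\dots+b_j$. Apply Proposition \ref{prop:force} with $r=d$ and $\lambda=(B,b_j,\dots,b_j)/\theta$. Each of $\calN_1,\dots,\calN_d$ has total weight less than $b_j$. So the $j$ largest weights of a solution would all belong to $\calN_0$. But $\calN_0$ has total weight less than $B$.

(b) Put $g_i=\nabla h_i(\tx)$. Since $\tx\in Z_{\calF}$, normalizing $w$ gives a probability vector $\mu$ with support $I\subseteq\calN$ such that $\sum_i\mu_ig_i=0$ and all $\mu_i\le1/D$. Let $E$ be the span of the $g_i$, $i\in I$. If $E=\{0\}$, every probability vector on $I$ satisfies (\ref{eq:valid}). We are then done, because $|I|\ge\gamma$ and $\sum_jb_j<1$. Otherwise, give $E$ the norm $\|\cdot\|_\mu$ whose unit ball is
\[
\Bigl\{\sum_{i\in I}t_i\mu_ig_i:\ |t_i|\le1\text{ for all }i\Bigr\}.
\]

\emph{Most gradients have many close neighbors.} By Auerbach's lemma, $E$ has a basis of unit vectors whose coordinate functionals $\ell_k$ have dual norm $1$. This dual norm is $\sum_i\mu_i|\ell_k(g_i)|$. Hence
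\[
\sum_i\mu_i\|g_i\|_\mu\le\sum_k\sum_i\mu_i|\ell_k(g_i)|\le d.
\]
So the indices with $\|g_i\|_\mu>d/\epsilon$ have $\mu$-mass at most $\epsilon$. By comparison of volumes, a maximal $\epsilon/2$-separated subset of the ball of radius $d/\epsilon$ has at most $Q=(1+4d/\epsilon^2)^d$ points. We may therefore partition this ball into at most $Q$ cells of diameter at most $\epsilon$. Call $i\in I$ \emph{good} if $g_i$ lies in a cell that contains $g_l$ for at least $\gamma$ indices $l\in I$. The other indices have $\mu$-mass at most $\epsilon+Q\gamma/D=2\epsilon$.

\emph{Packing the thresholds.} The probability vectors $\nu$ on $I$ with $\sum_i\nu_ig_i=0$ form a polytope that contains $\mu$. Some vertex $\nu$ of it gives mass at least $1-2\epsilon$ to the good indices. The polytope is defined by non-negativity and $d+1$ equations, so $\nu$ has at most $d+1$ non-zero entries.

Put $c_j=(1-2\epsilon)b_j/\theta$. For $j=1,\dots,\gamma$ in turn, reserve an amount $c_j$ of the mass of $\nu$ at a single good index $\pi(j)$. This is possible because the unreserved good mass is at least
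\[
1-2\epsilon-(c_1+\dots+c_{j-1})\ge(d+1)c_j,
\]
and it is carried by at most $d+1$ indices.

\emph{Moving to distinct agents.} Choose distinct $\sigma(1),\dots,\sigma(\gamma)\in I$ with $g_{\sigma(j)}$ in the cell of $g_{\pi(j)}$. Move the $j$-th reserved amount from $\pi(j)$ to $\sigma(j)$. This gives a probability vector $\nu'$ with $\nu'_{\sigma(j)}\ge c_j$ and $\|\sum_i\nu'_ig_i\|_\mu\le\epsilon$. Thus $\sum_i\nu'_ig_i=\epsilon\sum_it_i\mu_ig_i$ with all $|t_i|\le1$. Put
\[
\nu''_i=\nu'_i+\epsilon(1-t_i)\mu_i\ \ge\ \nu'_i.
\]
Then $\sum_i\nu''_ig_i=0$ and $\sum_i\nu''_i\le1+2\epsilon$. The normalization $\alpha$ of $\nu''$ satisfies (\ref{eq:valid}), and
\[
\alpha_{\sigma(j)}\ge\frac{1-2\epsilon}{1+2\epsilon}\cdot\frac{b_j}{\theta}\ge(1-4\epsilon)\frac{b_j}{\theta}=b_j.\qedhere
\]
\end{proof}

\subsection{Non-Differentiable Costs}

Theorems \ref{thm:alg} and \ref{thm:profile}(b) remain true if differentiability is dropped from the definition of admissibility. Neither Algorithm 1 nor the proof of Proposition \ref{prop:helly} uses it. If $\tx$ minimizes $\sum_iw_ih_i$, the sum rule \cite[Theorem 23.8]{R} provides subgradients $g_i\in\partial h_i(\tx)$ with $\sum_iw_ig_i=0$. These replace the gradients in both proofs.

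\section{Summary}\label{sec:summary}

Whenever Problem 2 is solvable, the largest number of weights that can be guaranteed is $\kappa_d(\calF)$, and any $\gamma\le\kappa_d(\calF)$ can be attained with weights at least $\frac1{\gamma+d}$. This size is optimal on every network when $f\ge d$. On complete networks it is optimal at the largest $\gamma$ for every $f\ge1$.

For $f<d$ and constant parameters outside the range of Theorem \ref{thm:top}, we know only that the optimal $\beta$ lies between $\frac1{\gamma+d}$ and $\frac1{\gamma+f}$. For unequal thresholds, Theorem \ref{thm:profile} leaves open the case $\theta(b)=1$ and networks with small $\kappa_d(G)$. Algorithm 1 establishes solvability, and we make no claim that its communication or computation is efficient.

\begin{thebibliography}{99}

\bibitem{FLM} M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1:26--39, 1986.

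\bibitem{Gr} J. Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47(3):627--636, 1979.

\bibitem{GV} N. Gupta and N. H. Vaidya. Fault-tolerance in distributed optimization: The case of redundancy. In \emph{PODC}, 2020.

\bibitem{K} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459, 1941.

\bibitem{KXS} K. Kuwaranancharoen, L. Xin and S. Sundaram. Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries. arXiv:2403.06502, 2024.

\bibitem{MH} H. Mendes and M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. In \emph{STOC}, 2013.

\bibitem{PSL} M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2):228--234, 1980.

\bibitem{R} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

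\bibitem{SV1} L. Su and N. H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.

\bibitem{SV3} L. Su and N. H. Vaidya. Fault-tolerant multi-agent optimization: Part III. arXiv:1509.01864, 2015.

\bibitem{SV4} L. Su and N. H. Vaidya. Fault-tolerant distributed optimization (Part IV): Constrained optimization with arbitrary directed networks. arXiv:1511.01821, 2015.

\bibitem{SVJ} L. Su and N. H. Vaidya. Byzantine-resilient multiagent optimization. \emph{IEEE Transactions on Automatic Control}, 66(5):2227--2233, 2021.

\bibitem{TV} L. Tseng and N. H. Vaidya. Exact Byzantine consensus in directed graphs. arXiv:1208.5075, 2012, revised 2014.

\bibitem{V} N. H. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. arXiv:1307.2483, 2013.

\bibitem{VG} N. H. Vaidya and V. K. Garg. Byzantine vector consensus in complete graphs. In \emph{PODC}, 2013. arXiv:1302.2543.

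\bibitem{ZLVL} J. Zhu, Y. Lin, A. Velasquez and J. Liu. Resilient distributed optimization. arXiv:2209.13095, 2022.

\end{thebibliography}

\appendix
\bigskip
\begin{center}{\large\bf Appendices}\end{center}

\section{Proofs of Propositions \ref{prop:source} and \ref{prop:kappa}}\label{app:source}

\begin{proof}[Proof of Proposition \ref{prop:source}]
An \emph{incoming neighbor} of a set is an agent outside it with an edge into it. We first prove the following for every fault set $F$.
\begin{quote}
$(*)$ If non-empty sets $Y,Y'\subseteq\calV-F$ each have at most $f$ incoming neighbors outside $F$, then they intersect.
\end{quote}
Suppose they are disjoint. Apply Condition \ref{cond} to $A=Y$ and $B=\calV-F-Y\supseteq Y'$. If $A$ propagates to $B$, the $f+1$ paths to an agent of $Y'$ pass through distinct incoming neighbors of $Y'$. If $B$ propagates to $A$, we similarly find $f+1$ incoming neighbors of $Y$. In both cases these neighbors lie outside $F$, a contradiction.

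Write $X=F\cup F'$ with fault sets $F,F'$. The set $\calV-X$ is closed in $G-X$. A closed set has all its incoming neighbors in $X$, so any two closed sets intersect by $(*)$. Their intersection is again closed. Hence there is a least closed set $S(X)$. For $j\notin X$, the agents with a path to $j$ in $G-X$ form a closed set, which therefore contains $S(X)$.

Finally, $S(F)\cap S(F\cup F')$ is non-empty by $(*)$, and it is closed in $G-(F\cup F')$. So it equals $S(F\cup F')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
In any splitting, (S1) and (S2) say that $\{i:a\sim_ib\}$ is closed in $G-(F_a\cup F_b)$. Hence this set contains $S(F_a\cup F_b)$.

For $d=1$, the core therefore contains $S(F_0\cup F_1)$. Equality holds for the splitting in which $0\sim_i1$ exactly when $i\in S(F_0\cup F_1)$.

If all links are bidirectional, every agent outside $X$ has a path in $G-X$ to $S(X)$, so $S(X)=\calV-X$. Thus any $F_0,\dots,F_d$ admit exactly one splitting, in which all elements of each $A_i$ are equivalent. Its core is $\calV-\bigcup_aF_a$. Minimizing over $F_1,\dots,F_d$ gives the formula.
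\end{proof}

\section{Proof of Theorem \ref{thm:count}}\label{app:count}

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. For the costs $h_i(x)=\|x-p_i\|^2$, condition (\ref{eq:valid}) says that $\tx=\sum_{i\in\calN}\alpha_ip_i$.

Given input bits $y_i$, let $p_i=y_ie_1$, and decide $1$ exactly when $\tx_1\ge\frac12$. This solves binary consensus, so Condition \ref{cond} holds by \cite{TV}.

Now fix a splitting with $F_0=F$ whose core has size $\kappa_d(F)$. Build an auxiliary system with one copy $(i,c)$ of agent $i$ for each class $c$ of $\sim_i$. Each copy runs the code of its agent. Consider an edge $(i,j)\in\calE$ and a copy $(j,c)$. If $c\cap A_i$ is non-empty, then by (S1) it lies in a single class $c'$ of $\sim_i$. In that case $(j,c)$ receives on this edge whatever $(i,c')$ sends to $j$. Otherwise it receives nothing on this edge. Give $(i,c)$ the cost $\|x-p(c)\|^2$, where
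\[
p(c)=\begin{cases}
0&\text{if }c=\{0,\dots,d\},\\
-(e_1+\dots+e_d)&\text{if }0\notin c,\\
e_a&\text{otherwise, where $a$ is the least index not in $c$.}
\end{cases}
\]

For each $a\in\{0,\dots,d\}$, define an execution $E_a$ on $G$ with fault set $F_a$. Write $[a]_i$ for the class of $a$ under $\sim_i$. A non-faulty agent $i$ has the cost of $(i,[a]_i)$. A faulty agent $i$ sends to a non-faulty agent $j$ whatever $(j,[a]_j)$ receives on the edge $(i,j)$ in the auxiliary system.

If $(i,j)\in\calE$ and $i,j\notin F_a$, then $a\in[a]_j\cap A_i$. So $(j,[a]_j)$ receives its messages on this edge from $(i,[a]_i)$. By induction on the rounds, every non-faulty agent $i$ behaves in $E_a$ exactly as $(i,[a]_i)$ does. By (S2), any two of the executions share a copy. Hence they all have the same output $\tx$.

In $E_0$, all non-faulty points lie in $\{0,e_1,\dots,e_d\}$, so all coordinates of $\tx$ are non-negative. In $E_a$ with $a\ge1$, no non-faulty agent has the point $e_a$, so $\tx_a\le0$. Therefore $\tx=0$. In $E_0$ this forces $\alpha_i=0$ unless $p([0]_i)=0$, that is, unless $i$ is in the core. \qed

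\section{Proof of Proposition \ref{prop:force}}\label{app:force}

We construct costs for which, at every point, all but $r$ of the gradients in the first $r$ coordinates are vertices of one fixed simplex.

In $\R^r$, put $v_a=e_a$ for $1\le a\le r$, and $v_0=-\lambda_0^{-1}\sum_{a=1}^r\lambda_ae_a$. The origin is interior to the simplex with these vertices, and its barycentric coordinates are $\lambda$. Let $M=(r+1)^2$. For $i\in\{1,\dots,n\}$ define
\[
q_i(y)=\max_{0\le a\le r}\bigl(\langle v_a,y\rangle+aM^i\bigr),\qquad y\in\R^r.
\]
Let $\rho$ be a smooth even probability density, supported in a ball on which $|\langle v_a-v_b,z\rangle|\le\frac12$ for all $a,b$. For $x=(y,y')\in\R^r\times\R^{d-r}$ put
\[
h_i(x)=(q_i*\rho)(y)+\|y'\|^2.
\]
This function is smooth and convex. We have $q_i*\rho\ge q_i$ by Jensen's inequality, and $q_i(y)\to\infty$ as $\|y\|\to\infty$. Hence $h_i$ is admissible.

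Call agent $i$ \emph{ambiguous} at $y$ if two of the $r+1$ affine functions defining $q_i$ differ by at most $1$ at $y$. If $i$ is not ambiguous at $y$, one of these functions is the maximum throughout a neighborhood of $y-\operatorname{supp}\rho$. In that case $\nabla(q_i*\rho)(y)\in\{v_0,\dots,v_r\}$.

We claim that at most $r$ agents are ambiguous at any $y$. Otherwise choose $r+1$ ambiguous agents, and for each of them a pair $\{a,b\}$ that shows its ambiguity. These pairs form a loopless multigraph with $r+1$ edges on the $r+1$ vertices $0,\dots,r$. It contains a cycle $a_1,\dots,a_s,a_{s+1}=a_1$ with $2\le s\le r+1$, whose edges belong to distinct agents $i_1,\dots,i_s$. For each $k$,
\[
\bigl|\langle v_{a_k}-v_{a_{k+1}},y\rangle+(a_k-a_{k+1})M^{i_k}\bigr|\le1.
\]
The inner products sum to zero around the cycle, so
\[
\Bigl|\sum_{k=1}^s(a_k-a_{k+1})M^{i_k}\Bigr|\le r+1.
\]
With $i=\max_ki_k$, the left side is at least $M^i-r^2M^{i-1}=(2r+1)M^{i-1}>r+1$. This proves the claim.

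Let all agents follow the algorithm with these costs, and let $\tx=(y,y')$ be the output. Choose a set $\calF$ of $\phi$ agents that contains every agent ambiguous at $y$. The same run is an execution with fault set $\calF$, since faulty agents are free to follow the algorithm. Put
\[
\calN_a=\{i\in\calN:\nabla(q_i*\rho)(y)=v_a\}.
\]
These sets partition $\calN$. If $\alpha$ satisfies (\ref{eq:valid}), the sums $s_a=\sum_{i\in\calN_a}\alpha_i$ satisfy $\sum_as_av_a=0$ and $\sum_as_a=1$. Barycentric coordinates are unique, so $s=\lambda$. \qed

\section{Proof of Theorem \ref{thm:top}}\label{app:top}

Suppose that $\beta>\frac1{\gamma+d}$, and call an agent \emph{heavy} if its weight is at least $\beta$. Partition the agents into a group $V_0$ of size $\phi$, groups $V_1,\dots,V_d$ of size $f$, and a group $V_{d+1}$ of size $k=n-df-\phi$. By hypothesis, $k-\phi<\gamma\le k$.

Let $P(x)=(\max\{0,\|x\|-1\})^2$. This function is convex and continuously differentiable. Its gradient is $\eta(x)x$, where $\eta(x)=0$ for $\|x\|\le1$ and $\eta(x)>0$ otherwise. With $M=(d+1)\sqrt d$, assign the costs
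\[
h_i(x)=P(x)+\begin{cases}
\frac M2\|x\|^2&\text{if }i\in V_0,\\
x_a&\text{if }i\in V_a,\ 1\le a\le d,\\
-\frac1\gamma(x_1+\dots+x_d)&\text{if }i\in V_{d+1}.
\end{cases}
\]
They are admissible, since $P$ grows quadratically.

Let all agents follow the algorithm, and let $\tx$ be the output. We may regard any fault set as the faulty one in this run. For any such choice, and any $\alpha$ satisfying (\ref{eq:valid}), let $s_a$ be the total weight of $V_a\cap\calN$. The gradient of $\sum_i\alpha_ih_i$ vanishes at $\tx$, so
\begin{equation}\label{eq:stat}
(\eta(\tx)+Ms_0)\,\tx_a+s_a=\frac{s_{d+1}}\gamma,\qquad a=1,\dots,d.
\end{equation}

\paragraph{Case (i): $\|\tx\|\le1$.}
Take $\calF=V_0$, which has size $\phi$. Then $s_0=0$ and $\eta(\tx)=0$. By (\ref{eq:stat}), $s_1=\dots=s_d=\frac1{\gamma+d}$ and $s_{d+1}=\frac\gamma{\gamma+d}$. So fewer than $\gamma$ agents are heavy, a contradiction.

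\paragraph{Case (ii): $\|\tx\|>1$.}
First take $\calF=V_a$ with $1\le a\le d$, and use only the guarantee of Problem 2. Here $s_a=0$ and $\eta(\tx)>0$. So (\ref{eq:stat}) gives $\tx_a\ge0$ and $\tx_a\ge\tx_b$ for all $b$. This holds for every $a$. Hence all coordinates of $\tx$ have a common value $t$, and $t>1/\sqrt d$.

Now take a fault set of size $\phi$ that contains $\min\{\phi,k\}$ agents of $V_{d+1}$, and weights with at least $\gamma$ heavy agents. Fewer than $\gamma$ agents of $V_{d+1}$ are non-faulty, so some heavy agent lies in another group. By (\ref{eq:stat}), the numbers $s_1,\dots,s_d$ have a common value $s$, and
\[
s_{d+1}\ge\gamma\,(s+Ms_0t).
\]
If the heavy agent lies in one of $V_1,\dots,V_d$, then $s\ge\beta$, and the total weight is at least $(d+\gamma)\beta>1$. If it lies in $V_0$, then $s_0\ge\beta$, and
\[
s_{d+1}>\gamma(d+1)\beta\ge(\gamma+d)\beta>1.
\]
Both are impossible. \qed

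\section{Proof of Proposition \ref{prop:helly}}\label{app:helly}

All sublevel sets of an admissible function are bounded \cite[Corollary 8.7.1]{R}. Choose a closed cube $K$ whose interior contains the sets $\{x:h_u(x)\le h_u(0)\}$ for all $u\in U$. In particular $0\in K$.

Let $w\ge0$ be non-zero, and let $x$ minimize $\sum_uw_uh_u$ over $K$ or over $\R^d$. Comparing with the value at $0$ shows that $h_u(x)\le h_u(0)$ for some $u$. So $x$ is interior to $K$. By convexity, the minimizers over $K$ and over $\R^d$ are therefore the same.

It follows that $Z_a\subseteq K$. The vectors $w$ allowed in the definition of $Z_a$ form a compact set, and the inequalities $\sum_uw_uh_u(x)\le\sum_uw_uh_u(y)$ are preserved under limits in $(w,x)$. Hence each $Z_a$ is compact.

Suppose that $\bigcap_aZ_a=\emptyset$. Then the relatively open sets $K-Z_a$ cover $K$. By the Lebesgue number lemma, a sufficiently fine triangulation of $K$ has the following property: each vertex $v$ has a label $a(v)$ such that every simplex containing $v$ is disjoint from $Z_{a(v)}$.

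Let $t_v(x)$ be the barycentric coordinate of $x\in K$ at the vertex $v$. These functions are continuous and sum to $1$, and at most $d+1$ of them are positive at any point. Define the continuous functions
\[
\psi_v(x)=\frac{t_v(x)}{\max_{v'}t_{v'}(x)},\qquad
w_u(x)=1-\max\{\psi_v(x):u\notin N_{a(v)}\},
\]
where the maximum of the empty set is $0$.

Fix $x\in K$. Choose $v$ with $\psi_v(x)=1$, and put $a=a(v)$. Then:
\begin{enumerate}
\item[(1)] $x\notin Z_a$, because $x$ lies in a simplex containing $v$;
\item[(2)] $w(x)\in[0,1]^U$, and $w_u(x)=0$ for $u\notin N_a$;
\item[(3)] $w(x)$ has at least $k_a$ entries equal to $1$.
\end{enumerate}
To see (3), note that $w_u(x)=1$ whenever $u$ lies in $N_{a(v')}$ for all $v'$ with $t_{v'}(x)>0$. These are at most $d+1$ sets, and $N_a$ is one of them.

Kakutani's theorem \cite{K} states that if a map with closed graph sends each point of a non-empty compact convex set $K\subseteq\R^d$ to a non-empty convex subset of $K$, then some point belongs to its own image. The map
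\[
\Phi(x)=\argmin_{y\in K}\sum_{u\in U}w_u(x)h_u(y)
\]
satisfies these hypotheses, because its objective is jointly continuous and is convex in $y$. Let $x\in\Phi(x)$, and choose $a$ for this $x$ as above. By (3), $w(x)\ne0$, so $x$ minimizes $\sum_uw_u(x)h_u$ over $\R^d$. By (2) and (3), $x\in Z_a$. This contradicts (1). \qed

\section{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

Consider the polytope
\[
P=\Bigl\{w\in[0,1]^U:\sum_uw_ug_u=0\Bigr\}.
\]
Let $P_\gamma$ be the set of its points with at least $\gamma$ entries equal to $1$. This is a non-empty union of faces of $P$. So the minimum of $\sum_uw_u$ over $P_\gamma$ is attained at a vertex $w$ of $P$.

Since $0\in P$ and $\sum_uw_u\ge\gamma>0$, the vertex $w$ does not minimize the sum over $P$. Hence the sum strictly decreases along some edge of $P$ leaving $w$. Let $w'$ be the midpoint of this edge. By the choice of $w$, we have $w'\notin P_\gamma$. Thus at most $\gamma-1$ entries of $w'$ equal $1$.

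Let $J=\{u:0<w'_u<1\}$. The vectors $z$ supported on $J$ with $\sum_uz_ug_u=0$ form a space of dimension at least $|J|-d$. For all sufficiently small $z$ in this space, both $w'+z$ and $w'-z$ lie in $P$. They therefore lie in every face of $P$ that contains $w'$. One such face is an edge, so $|J|-d\le1$.

It follows that $w'$ has at most $(\gamma-1)+(d+1)=\gamma+d$ non-zero entries. Finally, $w'\ge w/2$ entrywise, so the same bound holds for $w$. \qed

\end{document}
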